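\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{statement}{Statement}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{note}{Note}[section]
\newtheorem{problem}{Problem}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Cov}{\mathbf{Cov}}

\begin{document}

\begin{center}
{\Large\bf Pooling QDE but not QD risks: an exact criterion for corner-regular copulas, and critical pool sizes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Quadrant dependence in expectation (QDE) is weaker than quadrant dependence (QD), but the two notions agree for normal pairs. We ask whether adding up independent copies of a pair closes the gap, and how many copies this takes. For dependent pairs with uniform marginals we introduce a coefficient $\omega$, the infimum of exponentially weighted versions of the ratio of Spearman's rho to the Schweizer-Wolff sigma. We impose a condition at the corners of the copula, which allows singular copulas and holds for every copula analytic on the closed square. Under it, the sums are positively QD for some number of copies if and only if they are so for all large numbers, and this happens if and only if $\omega>0$. The corner condition cannot be omitted. If the copula also has a density bounded away from zero and infinity, then $O(1/\omega)$ copies suffice, and this order is optimal. For convex combinations of a negatively and a positively QD copula that have such densities and are suitably separated, we find the limits of the QD and QDE thresholds. Under a non-degeneracy condition we also find the exact $1/n$ term of the QD threshold for $n$ copies.

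\bigskip
\noindent{\bf Keywords and phrases}: quadrant dependence, quadrant dependence in expectation, copula, convex combination, risk pooling, Hoeffding representation, eventual positivity, saddle point.

\section{Introduction}

Many decisions in economics, finance and insurance turn on the sign of a covariance $\Cov[\beta_1(X),\beta_2(Y)]$, in which the non-decreasing functions $\beta_1,\beta_2$ are utilities, loadings or payoffs. All these covariances are non-negative exactly when $X$ and $Y$ are positively quadrant dependent, or PQD (Lehmann \cite{Lehmann}). If only $Y$ is distorted, it is enough that $X$ be positively quadrant dependent in expectation, or PQDE, on $Y$ (Kowalczyk and Pleszczynska \cite{KP}, Wright \cite{Wright}). Egozcue et al.\ \cite{EFWZ} separated the two notions by mixing a negatively and a positively dependent copula. Their mixtures become PQDE at a weight $M'$ and PQD at a weight $M$, and $M'$ can be smaller than $M$.

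In applications, $X$ and $Y$ are often totals over many independent contracts. Such totals are nearly normal, so one may expect pooling to remove the difference between the two notions. The central limit theorem does not decide this, because quadrant dependence must hold at all thresholds, however remote.

The closest earlier results concern stochastic domination. Aubrun and Nechita \cite{AN} showed that strict inequalities between means, exponential moments and endpoints of supports make one long sum dominate another, and that the weak inequalities are necessary. Fritz \cite{Fritz} extended this to vectors ordered by a cone, and Mu et al.\ \cite{MPST} treated the Blackwell order. These theorems do not cover our question, in which two laws with the same marginals are compared. A second line of work concerns polynomials whose coefficients become non-negative after multiplication by a high power of a fixed polynomial. It includes P\'olya's theorem \cite{Polya}, Handelman's exact criterion \cite{Handelman}, and the bound on the exponent by Powers and Reznick \cite{PR}. For related results on functions of one variable, see Diamond and Ess\'en \cite{DE} and Katkova and Vishnyakova \cite{KV}. The idea of testing with exponential functions is taken from these two lines of work.

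For uniform marginals and `corner-regular' copulas, we obtain a criterion that is both necessary and sufficient. It also settles the borderline cases on which exponential moment inequalities are silent. For copulas whose densities are bounded above and below, we then study the number of risks required.

The paper is arranged as follows. Section \ref{s-problem} states the problem. Section \ref{s-criterion} gives the criterion and a consequence valid for every copula. Section \ref{s-examples} contains examples, among them those of \cite{EFWZ}. Section \ref{s-tools} prepares the estimates with which the criterion is proved in Section \ref{s-proof}. Section \ref{s-size} deals with pool sizes and with the effect of pooling on $M'$ and $M$.

\section{Formulation of the problem}\label{s-problem}

Let $(U,V)$ have uniform marginals on $[0,1]$ and copula $C$, and let $(S_n,T_n)$ be the sum of $n$ independent copies of $(U,V)$. Put
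\begin{align*}
H_n(x,y)&=\mathbf P[S_n\le x,T_n\le y]-\mathbf P[S_n\le x]\,\mathbf P[T_n\le y],\\
\mathcal C_n(y)&=\int H_n(x,y)\,dx=\Cov\big[S_n,\mathbf 1\{T_n>y\}\big].
\end{align*}
The function $H_n$ is continuous and vanishes outside $(0,n)^2$. We write $H=H_1$, so that $H(u,v)=C(u,v)-uv$ on the unit square. The pair $(S_n,T_n)$ is PQD if $H_n\ge0$, and PQDE if $\mathcal C_n\ge0$. The opposite inequalities define NQD and NQDE, while QD and QDE allow either sign.

For a normal pair, both PQD and PQDE amount to a non-negative covariance. This leads to the following question.

\begin{problem}
For which copulas is $(S_n,T_n)$ PQD for some $n$? Is PQDE enough? How large must $n$ be?
\end{problem}

The negative case follows by replacing $U$ with $1-U$. Let $\mu$ be the law of $(U,V)$, let $\lambda$ be Lebesgue measure on $[0,1]^2$, and put $\mu_\tau=(1-\tau)\lambda+\tau\mu$. For a measure or function $f$ and $\theta=(s,t)\in\R^2$, we write $\wh f(\theta)$ for the integral of $e^{\theta\cdot z}$ against $f$. The same notation is used in one variable. The Cuadras-Hoeffding representation \cite{Cuadras} gives
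\begin{equation}\label{cuadras}
\wh\mu(\theta)-\wh\lambda(\theta)=\Cov[e^{sU},e^{tV}]=st\,\wh H(\theta).
\end{equation}
Since $H_n$ is the distribution function of $\mu^{*n}-\lambda^{*n}$, factorizing this difference as in \cite[Lemma 3.9]{AN} gives
\begin{equation}\label{tele}
H_n=H*Q_n,\qquad
Q_n=\sum_{k=0}^{n-1}\mu^{*k}*\lambda^{*(n-1-k)}
=n\int_0^1\mu_\tau^{*(n-1)}\,d\tau .
\end{equation}
Integrating in $x$, we get
\begin{equation}\label{tele-e}
\mathcal C_n(y)=n\,\mathbf E[\mathcal C_1(y-T_{n-1})].
\end{equation}
Thus pooling preserves both QD and QDE.

\begin{statement}\label{st-nec}
If $H\not\equiv0$ and $(S_n,T_n)$ is PQD (resp.\ NQD) for some $n$, then $\wh H>0$ (resp.\ $\wh H<0$) on $\R^2$.
\end{statement}

\begin{proof}
We have $\wh H_n=\wh H\,\wh Q_n$ with $\wh Q_n>0$. Hence $H_n\not\equiv0$. As $H_n$ has one sign, $\wh H_n$ has that sign strictly.
\end{proof}

We shall often use the functions
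\[
w(u)=u(1-u),\qquad B(u,v)=w(u)w(v)\qquad(0\le u,v\le1),
\]
extended by zero. The Fr\'echet lower and upper copulas are $C_{FL}$ and $C_{FU}$. The letters $c$ and $K'$ denote positive constants that may change from line to line.

\section{A criterion for quadrant dependence of sums}\label{s-criterion}

\begin{definition}
For a copula with $H\not\equiv0$, let
\[
\omega(C)=\inf_{s,t\in\R}
\frac{\iint\big(C(u,v)-uv\big)e^{su+tv}\,du\,dv}
{\iint\big|C(u,v)-uv\big|\,e^{su+tv}\,du\,dv},
\]
where the integrals are over the unit square.
\end{definition}

At $s=t=0$ the ratio is Spearman's rho divided by the sigma of Schweizer and Wolff \cite{SW}. Clearly $\omega(C)\in[-1,1]$, and $\omega(C)=1$ exactly when $C$ is PQD.

For a corner $o$ of the square, reflect one, both or neither of the coordinates so that $o$ becomes the origin. Denote the reflected pair by $(U^o,V^o)$, and define $\mu^o$, $C^o$ and $H^o$ from it. Put $\sigma=1$ for the corners $(0,0)$ and $(1,1)$, and $\sigma=-1$ for the other two. Then $\sigma H^o$ is $H$ written in the new coordinates.

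\begin{definition}
A copula is corner-regular, with constant $K\ge1$, if
\begin{equation}\label{reg}
|\mu^o-\lambda|\big([0,2a]\times[0,2b]\big)\le\frac K{ab}\int_0^a\!\!\int_0^b|H^o(u,v)|\,dv\,du
\end{equation}
for every corner $o$ and all $a,b\in(0,1]$. Here $|\cdot|$ is the total variation measure.
\end{definition}

\begin{theorem}\label{th-main}
Let $C$ be a corner-regular copula other than the independence copula. The following are equivalent:
\begin{enumerate}
\item $(S_n,T_n)$ is PQD for some $n$;
\item $(S_n,T_n)$ is PQD for all sufficiently large $n$;
\item $\omega(C)>0$.
\end{enumerate}
\end{theorem}

\begin{note}\rm
Neither (\ref{reg}) nor $\omega$ changes when $H$ is multiplied by a positive number. So, although $H_n$ is not linear in $H$, diluting a corner-regular copula with independence does not affect whether its sums become PQD.
\end{note}

We prove the theorem in Section \ref{s-proof}. First we describe two classes of copulas to which it applies.

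\begin{statement}\label{st-reg}
A copula is corner-regular in each of the following cases.
\begin{enumerate}
\item It extends to a real-analytic function near the closed unit square.
\item There is $A$ such that, for every corner and all $a,b\in(0,1]$,
\begin{equation}\label{suff}
C^o(2a,2b)\le A\big(C^o(a,b)+ab\big),\qquad
\int_0^a\!\!\int_0^b|H^o|\ge\frac{a^2b^2}{A},
\end{equation}
where $C^o$ is viewed as a distribution function on $\R^2$. In this case $K$ depends only on $A$.
\end{enumerate}
\end{statement}

\begin{proof}
For the first case we use a Noetherian argument familiar from Bernstein-type inequalities (cf.\ Roytwarf and Yomdin \cite{RY}). Let $f$ be analytic near the square. The ring of analytic germs at a point is Noetherian. Hence, near that point and for some $\ell$, the derivative $\partial_u^{\ell+1}f$ is a combination of $f,\dots,\partial_u^\ell f$ with analytic coefficients. Differentiation gives the same for every larger $\ell$. By compactness, there are $\ell\ge1$ and $A$ such that every function $G(x)=f(a'x,v)$, with $a'\in(0,1]$ and $v\in[0,1]$, satisfies
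\[
|G^{(\ell+1)}|\le A\sum_{j\le\ell}|G^{(j)}|\quad\text{on }[0,1].
\]
Gronwall's inequality gives $\|G\|_{C^\ell}\le K'\sum_{j\le\ell}|G^{(j)}(0)|$. It follows that $\|G\|_{C^\ell}\le K'\int_0^{1/2}|G|$. Indeed, otherwise the Arzel\`a-Ascoli theorem would give multiples of such functions, of norm one, converging in $C^\ell$ to a function that vanishes on $[0,1/2]$. This contradicts the Gronwall bound. Taking $a'=\min\{2a,1\}$, we obtain
\[
a\,|\partial_uf(u,v)|\le\frac{K'}a\int_0^a|f(u',v)|\,du'\qquad(0\le u\le a').
\]
Apply this to $f=\partial_vH^o$, and then, in the variable $v$, to $f=H^o$. The result bounds $ab\,|\partial_u\partial_vH^o|$ on the doubled rectangle by a multiple of the right-hand side of (\ref{reg}), as required.

In the second case, two applications of the first bound in (\ref{suff}) show that the left-hand side of (\ref{reg}) is at most $K'(C^o(a/2,b/2)+ab)$. On $[a/2,a]\times[b/2,b]$ we have $C^o(a/2,b/2)\le|H^o|+ab$. Averaging over this rectangle and using the second bound in (\ref{suff}) gives (\ref{reg}).
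\end{proof}

\begin{note}\label{n-reg}\rm
The second bound in (\ref{suff}) holds whenever $|H^o(u,v)|\ge cuv$ near each corner. Hence the second case covers mixtures of $C_{FL}$ and $C_{FU}$, finite shuffles of $C_{FU}$, and copulas with a continuous density on the closed square that differs from $1$ at the four corners. The first case allows contact of any finite order with the independence copula along the boundary.
\end{note}

The next consequence needs no regularity assumption.

\begin{corollary}\label{cor-all}
An arbitrary copula $C$ satisfies $\wh H\ge0$ on $\R^2$ if and only if, for every $\varepsilon\in(0,1)$, the sums generated by $(1-\varepsilon)C+\varepsilon C_{FU}$ are PQD for all large $n$.
\end{corollary}

\begin{proof}
The `if' part follows from Statement \ref{st-nec} on letting $\varepsilon\to0$. For the converse, let $C$ and $H$ now refer to the mixture. Since $C_{FU}(u,v)-uv\ge B(u,v)$, we have $\wh H\ge\varepsilon\wh B$. At a corner with $\sigma=-1$, equation (\ref{cuadras}) therefore gives, for all $a,b>0$,
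\begin{equation}\label{disc}
C^o(a,b)\le e^2\,\mathbf E\big[e^{-U^o/a-V^o/b}\big]\le e^2ab.
\end{equation}
Thus $H\ge-e^2uv$ in the coordinates of any corner. Using the nearest corner, we get $H\ge-4e^2B$. Hence $\wh{|H|}\le(1+8e^2/\varepsilon)\wh H$, and $\omega>0$.

It remains to check (\ref{suff}). For $\sigma=1$, it follows from $\varepsilon\min\{a,b\}\le C^o(a,b)\le\min\{a,b\}$ and Note \ref{n-reg}. For $\sigma=-1$, the first bound follows from (\ref{disc}). For the second, when $p\ge1$,
\[
\iint|H^o|\,e^{-p(u/a+v/b)}\ge\varepsilon\iint B\,e^{-p(u/a+v/b)}\ge c\,\varepsilon\,a^2b^2p^{-4}.
\]
As $|H^o|\le e^2uv$, the complement of $[0,a]\times[0,b]$ contributes at most $2e^{2-p}(1+p)a^2b^2p^{-4}$ to the first integral. A large fixed $p$ gives the second bound in (\ref{suff}), and Theorem \ref{th-main} applies.
\end{proof}

\section{Examples of pooled QDE copulas}\label{s-examples}

The first example shows that pooling need not turn QDE into QD. The second shows that it can, and that $\omega>0$ cannot be replaced by $\wh H>0$. The third shows that Theorem \ref{th-main} fails without a regularity condition.

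\begin{example}\rm
Egozcue et al.\ \cite[Examples 4.1 and 4.2]{EFWZ} showed that the copulas
\[
(1-\alpha)C_{FL}+\alpha C_{FU}\qquad\text{and}\qquad(1-\alpha)(uv-B)+\alpha C_{FU}
\]
are QDE for all $\alpha$. Put $R=\wh\mu/\wh\lambda$ and let $s\to\infty$. Then $R(s,s)\sim s/2$ for $C_{FU}$, and $R(s,-s)\sim s/2$ for $C_{FL}$. For the copula $uv-B$, the ratio $R(s,-s)$ tends to $2$, the value of the density at $(1,0)$.

By (\ref{cuadras}), $\wh H$ takes both signs in the first family when $0<\alpha<1$, and in the second when $0<\alpha<1/2$. For these weights, $(S_n,T_n)$ is QDE but not QD for every $n$.
\end{example}

\begin{example}\label{ex-poly}\rm
For $0\le\gamma\le3$, let
\[
H(u,v)=\varepsilon B(u,v)\Big(w(u)^2-\gamma w(u)w(v)+w(v)^2+\Lambda\big(w(u)^3+w(v)^3\big)\Big).
\]
Put $m_k=\wh{w^{k+1}}/\wh w$. These functions are positive and continuous, and
\[
m_k(s)=(k+1)!\,|s|^{-k}\big(1+O(1/|s|)\big)\qquad(|s|\to\infty).
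\]
We can therefore fix $\Lambda$ so large that $m_2+\Lambda m_3>\frac32m_1^2$ on $\R$ and $\Lambda\int w^4>\frac34\int w^2$. For small $\varepsilon>0$, the polynomial $uv+H$ is a copula. It is corner-regular by Statement \ref{st-reg}, and PQDE by the second requirement on $\Lambda$. Looking at $u=v\to0$, we see that it is PQD exactly when $\gamma\le2$. Moreover,
\[
\frac{\wh H}{\varepsilon\wh B}>\frac{3-\gamma}2\big(m_1(s)^2+m_1(t)^2\big),\qquad
\frac{\wh{|H|}}{\varepsilon\wh B}\le K'\big(m_1(s)^2+m_1(t)^2\big).
\]
So for $2<\gamma<3$ the copula is QDE but not QD, and all long sums are PQD.

For $\gamma=3$ we still have $\wh H>0$ everywhere. However, as $s=t\to-\infty$,
\[
\frac{\wh H}{\wh{|H|}}\to
\frac{\int_0^\infty\!\int_0^\infty xy(x^2-3xy+y^2)e^{-x-y}\,dx\,dy}
{\int_0^\infty\!\int_0^\infty xy\,|x^2-3xy+y^2|\,e^{-x-y}\,dx\,dy}=0,
\]
because the numerator equals $6-12+6$. Hence $\omega=0$, and no sum is PQD.
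\end{example}

\begin{example}\rm
We construct PQDE copulas, with $\omega$ arbitrarily close to $1$, none of whose sums is PQD. For $k\ge k_0$, with $k_0$ large, let
\[
r_k=\exp(-3^k),\qquad q_k=r_k^2/k^2,\qquad I_k=[q_k,2r_k].
\]
The intervals $I_k$ are disjoint. Put $V=q_k+2r_k-U$ when $U\in I_k$, and $V=U$ otherwise. Then $C(r_k,r_k)=q_k$, so for $k>n$,
\[
H_n(r_k,r_k)\le q_k^n-(r_k^n/n!)^2<0.
\]

Outside the squares $I_k^2$ we have $C=C_{FU}$, and on $I_k^2$ we have $C\ge q_k$. For $v\in I_k$,
\[
\mathcal C_1(v)\ge v\int_{2r_k}^1(1-u)\,du-v\int_0^{2r_k}u\,du>0,
\]
so the copula is PQDE. Let $N_k$ be the part of $I_k^2$ where $H<0$. On $N_k$ we have $|H|\le uv$ and $uv>q_k$, whence $u,v\ge r_k/(2k^2)$ and $u+v\ge2r_k/k$. We compare $J_k=\iint_{N_k}|H|e^{su+tv}$ with $\wh{H^+}(\theta)$, where $H^+=\max\{H,0\}$.
\begin{itemize}
\item Let $t\ge-k^2/r_k$. On $N_k$ we have $H(u,v+2r_k)\ge u/2\ge|H(u,v)|/(4r_k)$. Hence $J_k\le4r_ke^{2k^2}\wh{H^+}(\theta)$. The case $s\ge-k^2/r_k$ is symmetric.
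\item Let $s,t<-k^2/r_k$. The map $z\mapsto z'=z/(3k)$ sends $N_k$ into $I_k^2$, and $H(z')\ge q_k/2\ge|H(z)|/(8k^2)$. Also $e^{\theta\cdot z}\le e^{-k}e^{\theta\cdot z'}$. Including the Jacobian, we get $J_k\le72k^4e^{-k}\wh{H^+}(\theta)$.
\end{itemize}
Both coefficients are summable in $k$. Therefore $\omega(C)\to1$ as $k_0\to\infty$.
\end{example}

\section{Estimating convolution powers}\label{s-tools}

We combine exponential tilting, as in the saddle-point method (Daniels \cite{Daniels}), with a change of scale that keeps the estimates uniform up to the boundary.

Given a corner $o$ and $a,b\in(0,1]$, we \emph{magnify} the square by passing from the coordinates $(u,v)$ of that corner to $\zeta=(u/a,v/b)$. Let $\tilde\mu$ and $\tilde\lambda$ be the images of $\mu^o/(ab)$ and $\lambda/(ab)$. Thus $\tilde\lambda$ is Lebesgue measure on $[0,1/a]\times[0,1/b]$. For a function $h$ on the square, let $\tilde h$ be $h/(ab)$ written in the coordinates $\zeta$. Then $\sigma\tilde H$ is the distribution function of $\tilde\mu-\tilde\lambda$. Put
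\[
d=|\tilde\mu-\tilde\lambda|([0,1]^2).
\]

Suppose that $C$ is corner-regular and $H\not\equiv0$. On $[0,a]\times[0,b]$, the function $|H^o|$ is at most the $|\mu^o-\lambda|$-measure of that rectangle. By (\ref{reg}), doubling the rectangle therefore multiplies its measure by at most $K$. This remains true when $a$ or $b$ exceeds $1$. Consequently $d>0$, and with $\ell=\log_2K$,
\begin{equation}\label{growth}
\begin{gathered}
|\tilde\mu-\tilde\lambda|([0,R]^2)\le KdR^\ell\quad(R\ge1),\\
|\tilde H(\zeta)|\le Kd(1+|\zeta|)^\ell,\qquad
\int_{[0,1]^2}|\tilde H|\ge d/K.
\end{gathered}
\end{equation}

The magnification \emph{adapted to} $\theta=(s,t)$ uses a corner that maximizes $\theta\cdot z$, together with $a=1/(1+|s|)$ and $b=1/(1+|t|)$. In it, $e^{\theta\cdot z}$ is a constant multiple of $e^{-p\cdot\zeta}$, where $p=(1-a,1-b)$. On the magnified square,
\begin{equation}\label{weight}
e^{-\zeta_1-\zeta_2}\le e^{-p\cdot\zeta}\le e^{2-\zeta_1-\zeta_2}.
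\end{equation}

To \emph{tilt} a measure is to multiply it by an exponential weight and normalize it to mass one. Magnification and multiplication by a common exponential weight commute with convolution up to positive factors, so they preserve the signs of convolutions.

\begin{proposition}\label{pr-local}
Let $A\ge2$. Let $P$ be a probability measure on $\R^2$ with mean $m$ and $\int|\zeta|^3dP\le A$. Assume that $P\ge f/A$ for a probability density $f\le A$ on $[0,1]^2$. Let $g$ be a real Borel function with $|g(\zeta)|\le Ae^{-|\zeta|/A}$. Denote the Fourier transforms of $P$ and $g$ by $\phi$ and $\psi$. Then $|\phi(\xi)|\le e^{-c|\xi|^2}$ for $|\xi|\le1$, and for all $z$,
\begin{equation}\label{fourier}
(g*P^{*(n-1)})(z)=\frac1{4\pi^2}\int_{|\xi|\le1}e^{-i\xi\cdot z}\psi(\xi)\phi(\xi)^{n-1}d\xi+O(e^{-cn}).
\end{equation}
Furthermore,
\begin{equation}\label{positive}
(g*P^{*(n-1)})(nm)>0\quad\text{whenever}\quad n\int g\ge K'.
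\end{equation}
All constants depend only on $A$.
\end{proposition}

\begin{proof}
Write $P=\varepsilon f+(1-\varepsilon)P'$ with $\varepsilon=1/A$, and let $\chi$ be the Fourier transform of $f$. For $\xi\ne0$, consider the points $\zeta\in[0,1]^2$ at which $\xi\cdot\zeta$ is within $\delta\min\{|\xi|,1\}$ of $\arg\chi(\xi)+2\pi\mathbf Z$. They form a set of area $O(\delta)$, whose $f$-mass is at most $1/2$ for a small fixed $\delta$. Hence
\[
1-|\chi(\xi)|=\int\big(1-\cos(\xi\cdot\zeta-\arg\chi(\xi))\big)f(\zeta)\,d\zeta\ge c\min\{|\xi|^2,1\},
\]
and so $|\phi|\le1-\varepsilon+\varepsilon|\chi|\le\exp(-c\min\{|\xi|^2,1\})$.

Expand $P^{*(n-1)}$ by the binomial formula. The terms containing $f$ at most once have total mass $O(e^{-cn})$, so dropping them changes each side of (\ref{fourier}) by $O(e^{-cn})$. The sum of the other terms has a bounded continuous density. Its Fourier transform is at most $n^2|\chi|^2(1-\varepsilon+\varepsilon|\chi|)^{n-3}$ in modulus. Since $\int|\chi|^2\le4\pi^2A$, Fourier inversion applies, and the region $|\xi|>1$ contributes $O(e^{-cn})$. This proves (\ref{fourier}).

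By the bound on $\phi$ and the moment assumption, the covariance matrix $\Sigma$ of $P$ satisfies $cI\le\Sigma\le K'I$. Put $G(\xi)=\exp(-(n-1)\xi^\top\Sigma\xi/2)$. For $|\xi|\le1$, Taylor's formula gives
\begin{align*}
e^{-i\xi\cdot m}\psi(\xi)&=\int g+i\xi\cdot v+O(|\xi|^2),\qquad|v|=O(1),\\
\big(e^{-i\xi\cdot m}\phi(\xi)\big)^{n-1}&=G(\xi)+O\big(n|\xi|^3e^{-cn|\xi|^2}\big).
\end{align*}
As $G$ is even, at $z=nm$ the integral in (\ref{fourier}) equals
\[
\Big(\int g\Big)\Big(\int_{|\xi|\le1}G+O(n^{-3/2})\Big)+O(n^{-2}).
\]
Here $\int_{|\xi|\le1}G\ge c/n$. Since $\int g$ is bounded, a large value of $n\int g$ forces $n$ to be large, and (\ref{positive}) follows.
\end{proof}

\section{Proof of the criterion}\label{s-proof}

In Theorem \ref{th-main}, assertion 2 trivially implies assertion 1. We pass to subsequences freely below.

\medskip
\begin{proof}[Proof that 1 implies 3]
Fix $n$ with $H_n\ge0$. By Statement \ref{st-nec}, $\omega\ge0$. Suppose that $\wh H(\theta_j)/\wh{|H|}(\theta_j)\to0$. In the magnification adapted to $\theta_j$, put $g_j=\tilde He^{-p\cdot\zeta}/d$. By (\ref{growth}) and (\ref{weight}),
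\[
|g_j|\le K'e^{-|\zeta|/2},\qquad\int|g_j|\ge c,\qquad\int g_j\to0.
\]
We may assume that the corner is fixed and $p$ converges. Apply Helly's theorem to the positive and negative parts of $(\tilde\mu-\tilde\lambda)/d$. Along a subsequence, $g_j$ converges almost everywhere, hence in $L^1$, to a function $g\ne0$ with exponential decay.

Let $q_j$ be $Q_n$, magnified and tilted by $e^{-p\cdot\zeta}$. Then $g_j*q_j\ge0$, so
\begin{equation}\label{small}
\|g_j*q_j\|_1=\int g_j\to0.
\end{equation}
The measure $\tilde\mu+\tilde\lambda$ gives mass at least $\max\{1,d\}$ to $[0,1]^2$, and at most $2R^2+KdR^\ell$ to $[0,R]^2$. Its tilts thus have bounded first moments. Since
\[
2^{-n}(\mu+\lambda)^{*(n-1)}\le Q_n\le(\mu+\lambda)^{*(n-1)},
\]
so do the $q_j$. Their Fourier transforms therefore have modulus at least $1/2$ on a fixed disc. By (\ref{small}), the Fourier transform of $g$ vanishes on that disc. This transform is real-analytic, so $g=0$, which is a contradiction.
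\end{proof}

\begin{proof}[Proof that 3 implies 2]
Let $\omega>0$. Suppose that $H_n(z_n)<0$ for infinitely many $n$, with $z_n/n\to z_0\in[0,1]^2$. For a corner $o$, let $(a,b)$ be the coordinates of $z_n/n$ seen from $o$. Put
\[
P_n^1=(\mu^o)^{*n}([0,na]\times[0,nb]),\qquad P_n^0=\lambda^{*n}([0,na]\times[0,nb]).
\]
Whichever corner is used,
\begin{equation}\label{sign}
H_n(z_n)=\sigma(P_n^1-P_n^0).
\end{equation}

\emph{Step 1: $z_0=(1/2,1/2)$.} The correlation $\varrho=12\wh H(0)$ of $U$ and $V$ is positive. It is less than $1$, since $U=V$ would give $H_n\ge0$. Put $k_n=\sqrt{12n}\,(1/2-a,1/2-b)$. If $k_n$ converges, the central limit theorem shows that $H_n(z_n)$ tends to the corresponding quantity for a normal pair with correlation $\varrho$. That quantity is positive, a contradiction.

So let $|k_n|\to\infty$ and $k_n/|k_n|\to k$. Choose the corner so that $k$ has non-negative coordinates, and so that $\sigma=-1$ if one of them is zero.

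We use the moderate deviation principle \cite[Theorem 3.7.1]{DZ}. It applies to a sum of $n$ independent copies of a bounded centred vector with invertible covariance matrix $\Gamma$. If $t_n\to\infty$ and $t_n=o(\sqrt n)$, the sum divided by $t_n\sqrt n$ satisfies the large deviation principle with speed $t_n^2$ and rate $\zeta^\top\Gamma^{-1}\zeta/2$. Take $t_n=|k_n|$ and enclose the moving quadrants between fixed ones. By convex duality,
\[
|k_n|^{-2}\log P_n^1\to-I(\sigma\varrho),\qquad|k_n|^{-2}\log P_n^0\to-I(0),
\]
where
\[
I(r)=\max_{p_1,p_2\ge0}\big\{p\cdot k-|p|^2/2-rp_1p_2\big\}.
\]
We have $I(0)=1/2$, attained only at $p=k$. If $\sigma=1$, both coordinates of $k$ are positive, so $I(\varrho)<1/2$. If $\sigma=-1$, then $I(-\varrho)>1/2$: take $p=k$, with a zero coordinate replaced by $\varrho$. In both cases (\ref{sign}) is eventually positive, a contradiction.

\medskip
\emph{Step 2: $z_0\ne(1/2,1/2)$.} Choose the corner nearest to $z_0$. If two are nearest, take the one with $\sigma=-1$. Then $(a,b)\to(a_0,b_0)\in[0,1/2]^2$. Magnify with these $a$ and $b$, so that
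\[
P_n^1=(ab)^n\tilde\mu^{*n}([0,n]^2),\qquad P_n^0=(ab)^n\tilde\lambda^{*n}([0,n]^2).
\]
Write $L[f](p)$ for the integral of $e^{-p\cdot\zeta}$ against $f$. By (\ref{cuadras}) and (\ref{growth}), for all $p\in\R^2$,
\begin{equation}\label{margin}
L[\tilde\mu]-L[\tilde\lambda]=\sigma p_1p_2L[\tilde H],\qquad
L[\tilde H](p)\ge\omega\,e^{-|p_1|-|p_2|}\,d/K.
\end{equation}

Let $\mathcal D$ be the set of $p\in\R^2$ such that $p_1>0$ if $a_0=0$, and $p_2>0$ if $b_0=0$. Let $\mathcal D_+=\mathcal D\cap[0,\infty)^2$. On $\mathcal D$, the function $p_1+p_2+\log L[\tilde\lambda](p)$ converges locally uniformly to
\[
F_0(p)=p_1+p_2+\log\int_0^{1/a_0}e^{-p_1x}dx+\log\int_0^{1/b_0}e^{-p_2y}dy.
\]
This function is strictly convex. Both $F_0$ and $F_0-(p_1+p_2)/2$ have compact sublevel sets in $\mathcal D$. The minimizer $p^*$ of $F_0$ lies in $\mathcal D_+$. Its first coordinate is zero exactly when $a_0=1/2$, and similarly for the second. We may assume that $d\to d_0\in[0,\infty]$.

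\medskip
\emph{Case $d_0=\infty$.} At $p=(1,1)$ we have $L[\tilde\lambda]\le1$ and $L[\tilde\mu]\ge0$, so (\ref{margin}) forces $\sigma=1$. Now $P_n^1\ge(ab)^n(d-1)^n$, whereas
\[
P_n^0\le(ab)^n(n^n/n!)^2\le(ab)^ne^{2n}.
\]
So (\ref{sign}) is eventually positive.

\medskip
\emph{Case $d_0=0$.} By (\ref{tele}), there is $\tau=\tau_n$ such that $(\tilde H*\tilde\mu_\tau^{*(n-1)})(n,n)<0$, where $\tilde\mu_\tau=(1-\tau)\tilde\lambda+\tau\tilde\mu$. By (\ref{growth}), the convex functions $p_1+p_2+\log L[\tilde\mu_\tau](p)$ converge to $F_0$ locally uniformly on $\mathcal D$. They therefore have critical points $p^{(n)}\to p^*$.

Let $P$ be the tilt of $\tilde\mu_\tau$ by $e^{-p^{(n)}\cdot\zeta}$, so that $P$ has mean $(1,1)$. Let $g=\tilde He^{-p^{(n)}\cdot\zeta}/d$. On the magnified square the weight is at most $K'e^{-c|\zeta|}$. On $[0,1]^2$, the measure $P$ dominates a fixed multiple of $\min\{\tilde\mu,\tilde\lambda\}$, which has density at most $1$ and mass at least $1-d$ there. Together with (\ref{growth}), this shows that Proposition \ref{pr-local} applies with a fixed $A$. By (\ref{margin}), $\int g\ge c\,\omega$. For large $n$, (\ref{positive}) contradicts the choice of $\tau$.

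\medskip
\emph{Case $0<d_0<\infty$.} By (\ref{growth}), we may assume that $\tilde\mu$ converges vaguely to a measure $\mu_\infty$, and that $L[\tilde\mu]$ and its derivatives converge locally uniformly on $\mathcal D$. Put $F_1(p)=p_1+p_2+\log L[\mu_\infty](p)$, allowing the value $-\infty$. By (\ref{margin}), $F_1-F_0$ has exactly the sign of $\sigma p_1p_2$. The exponential Markov inequality gives
\begin{equation}\label{chernoff}
\limsup\frac1n\log\frac{P_n^i}{(ab)^n}\le\inf_{\mathcal D_+}F_i\qquad(i=0,1).
\end{equation}

We claim the matching lower limit for $i=0$, and also for $i=1$ when $\sigma=1$. In these cases $F_i\ge F_0$ on $\mathcal D_+$. Hence, for $0\le\varepsilon\le1/2$, the function $F_i-\varepsilon(p_1+p_2)$ has a minimizer $p$ on $\mathcal D_+$, and $p$ stays in a fixed compact set. Take $\varepsilon>0$ and tilt the relevant measure, $\tilde\lambda$ or $\tilde\mu$, by $e^{-p\cdot\zeta}$. The tilted measures have bounded variances, and their means converge to a vector $m$. By minimality, $m_j\le1-\varepsilon$, with equality when $p_j>0$.

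By Chebyshev's inequality, the average of $n$ tilted copies converges to $m$ in probability. In particular, it lies in $[0,1]^2$ with probability tending to one. Undoing the tilt, we obtain
\[
\liminf\frac1n\log\frac{P_n^i}{(ab)^n}\ge F_i(p)-p_1-p_2+p\cdot m=F_i(p)-\varepsilon(p_1+p_2).
\]
Letting $\varepsilon\to0$ proves the claim.

If $\sigma=1$, both coordinates of $p^*$ are positive. Then $F_1>F_0(p^*)$ throughout $\mathcal D_+$, and the infimum of $F_1$ is attained. Thus $P_n^1>P_n^0$ for large $n$.

If $\sigma=-1$, then $\inf_{\mathcal D_+}F_1<F_0(p^*)$. This is clear when both coordinates of $p^*$ are positive. If, say, $p_1^*=0<p_2^*$, then (\ref{margin}) and $\nabla F_0(p^*)=0$ give
\[
F_1(\delta,p_2^*)\le F_0(p^*)-c\delta+O(\delta^2)\qquad(\delta\downarrow0).
\]
Thus $P_n^1<P_n^0$ for large $n$. For either value of $\sigma$, (\ref{sign}) is eventually positive. This last contradiction establishes Theorem \ref{th-main}.
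\end{proof}

\section{Pool sizes and convex combinations}\label{s-size}

When the density is bounded above and below, $\omega$ also controls the number of risks needed.

\begin{theorem}\label{th-size}
Let $C$ be corner-regular with constant $K$ and have a density with values in $[1/K,K]$. If $\omega(C)>0$, then $(S_n,T_n)$ is PQD for every $n\ge K'/\omega(C)$, where $K'$ depends only on $K$.
\end{theorem}

We now return to the convex combinations $C_\alpha=(1-\alpha)C_0+\alpha C_1$ of \cite[Theorem 3.1]{EFWZ}, with $C_0$ NQD and $C_1$ PQD. Put $D=C_1-C_0$. The derivative of $H_n$ in $\alpha$ is $nD*\mu^{*(n-1)}\ge0$. Hence there are thresholds $M_n'\le M_n$ such that $(S_n,T_n)$ is PQDE exactly for $\alpha\in[M_n',1]$, and PQD exactly for $\alpha\in[M_n,1]$. For $n=1$ they are the numbers $M'$ and $M$ of \cite{EFWZ}. When $D\not\equiv0$, define
\[
r(s,t)=\frac{\iint\big(uv-C_0(u,v)\big)e^{su+tv}\,du\,dv}{\iint D(u,v)\,e^{su+tv}\,du\,dv},
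\]
and put $M_\infty=\sup_{s,t}r(s,t)$ and $M'_\infty=\sup_tr(0,t)$.

\begin{theorem}\label{th-mix}
Let the NQD copula $C_0$ and the PQD copula $C_1$ have densities with values in $[1/K,K]$, and let $D\ge B/K$. Then, with $K'$ depending only on $K$,
\begin{equation}\label{first}
0\le M_n-M_\infty\le K'/n,\qquad0\le M'_n-M'_\infty\le K'/n.
\end{equation}
Assume also that $\limsup_{|\theta|\to\infty}r(\theta)<M_\infty$, and that $J=-\nabla^2r$ is positive definite at every maximizer of $r$. Then
\begin{equation}\label{second}
\lim_{n\to\infty}n(M_n-M_\infty)=\max_{\theta:\,r(\theta)=M_\infty}\kappa(\theta),\qquad
\kappa=\frac{\log\det(I+\eta\,\Sigma^{-1}J)}{2\eta},
\end{equation}
where $\Sigma=\nabla^2\log\wh\lambda$ and $\eta=st\,\wh D/\wh\lambda$. When $\eta=0$, the formula means $\kappa=\frac12\mathrm{tr}(\Sigma^{-1}J)$.
\end{theorem}

\begin{note}\rm
Under the assumptions of (\ref{first}), the length of the interval of weights for which the sums are PQDE but not PQD tends to $M_\infty-M'_\infty$. Pooling closes this interval exactly when the supremum of $r$ over the plane equals its supremum over the line $s=0$.
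\end{note}

\begin{example}\rm
Let $C_0=uv-\frac{25}2B^2$ and $C_1=uv+\frac12B$. Since $|(w^2)'|\le1/\sqrt{27}$, we may take $K=2$. Here $H=\frac12B\big(\alpha-25(1-\alpha)B\big)$, which gives $M'_1=5/9$ and $M_1=25/41$. With $m_1$ as in Example \ref{ex-poly},
\[
r(s,t)=\frac{25\,m_1(s)m_1(t)}{1+25\,m_1(s)m_1(t)}.
\]
As $|u-1/2|$ grows, $w(u)$ decreases and $\cosh(s(u-1/2))$ increases. Chebyshev's covariance inequality thus gives $m_1(s)<m_1(0)=1/5$ for $s\ne0$. Also $m_1$ vanishes at infinity, and $(\log m_1)''(0)=1/28-1/20=-1/70$. So the only maximizer of $r$ is the origin, where $J=I/280$, $\Sigma=I/12$ and $\eta=0$. Therefore
\[
M_n=\frac12+\frac3{70\,n}+o\Big(\frac1n\Big).
\]

By Statement \ref{st-nec}, $M_n>1/2$ for every $n$. As $\alpha\downarrow1/2$, the smallest PQD pool size is thus asymptotic to $3/(70(\alpha-1/2))$. By Statement \ref{st-reg} and Note \ref{n-reg}, these copulas are corner-regular with a common constant. Moreover $\omega(C_\alpha)\to0$, and $\omega(C_\alpha)\ge\alpha-1/2$ because $|H|\le D$. Hence the order $1/\omega$ in Theorem \ref{th-size} cannot be improved.
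\end{example}

Both theorems rest on the following statement.

\begin{statement}\label{st-saddle}
Let $\rho$ be a probability measure on $[0,1]^2$ with a density in $[1/K,K]$. For $z\in(0,n)^2$, let $\theta$ solve $\nabla\log\wh\rho(\theta)=z/n$. There is $K'$, depending only on $K$, such that $(h*\rho^{*(n-1)})(z)>0$ in each of these cases:
\begin{enumerate}
\item $h=H\not\equiv0$ comes from a corner-regular copula with constant $K$, and $n\wh H(\theta)\ge K'\wh{|H|}(\theta)$;
\item $|h|\le4KB$ and $n\wh h(\theta)\ge K'\wh B(\theta)$.
\end{enumerate}
\end{statement}

\begin{proof}
The point $\theta$ exists because $z/n$ is interior to the support of $\rho$. Use the magnification adapted to $\theta$, and let $P$ be the magnified and tilted $\rho$. By (\ref{weight}), its density is comparable to $e^{-\zeta_1-\zeta_2}$ on a rectangle containing $[0,1]^2$. Its mean corresponds to $z/n$.

In the first case take $g=\tilde He^{-p\cdot\zeta}/d$. By (\ref{growth}), $g$ has the decay required in Proposition \ref{pr-local}, and $\int g\ge c\,\wh H(\theta)/\wh{|H|}(\theta)$. In the second case take $g=\tilde he^{-p\cdot\zeta}$. Since $B(\zeta)\le\tilde B(\zeta)\le\zeta_1\zeta_2$, it has the required decay, and $\int g\ge c\,\wh h(\theta)/\wh B(\theta)$. Now apply (\ref{positive}).
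\end{proof}

\begin{proof}[Proof of Theorem \ref{th-size}]
Apply the first case of Statement \ref{st-saddle} with $\rho=\mu_\tau$, and integrate over $\tau$ using (\ref{tele}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-mix}]
Integrating the difference of the densities from the nearest corner gives $D\le4KB$. For the copula $C_\alpha$ we have $|H|\le D$ and
\[
\wh H=(\alpha-r)\wh D.
\]
If $H_n\ge0$, then $\wh H\ge0$ by (\ref{tele}). If $\mathcal C_n\ge0$, then likewise $\wh H(0,t)\ge0$ for all $t$. This gives the lower bounds in (\ref{first}).

The upper bound for $M_n$ follows from (\ref{tele}) and the second case of Statement \ref{st-saddle}, with $h=H$ and $\rho=\mu_\tau$. For $M_n'$, use that case with $\rho=\lambda$ and $h(u,v)=w(u)\mathcal C_1(v)$. Then $\wh h/\wh B=\wh H(0,t)/(6\wh B(0,t))$. By (\ref{tele-e}), $(h*\lambda^{*(n-1)})(x,y)$ is a positive multiple of $\mathcal C_n(y)$ for $0<x<n$. This proves (\ref{first}).

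We turn to (\ref{second}). The maximizers of $r$ are isolated and form a compact set, so there are finitely many. Also $M_\infty<1$, since $r(\theta)=1$ at one point would force $C_1=uv$ and $r\equiv1$. Fix $\gamma\ge0$ and let $\alpha=M_\infty+\gamma/n$. Fix a maximizer $\theta^*$, evaluate $\Sigma$, $J$ and $\eta$ there, and put $m^*=\nabla\log\wh\lambda(\theta^*)$. By (\ref{cuadras}),
\[
\wh\mu_\tau=\wh\lambda+\tau\,st\,(\alpha-r)\wh D.
\]
Since $\nabla r(\theta^*)=0$, the following hold uniformly in $\tau$:
\begin{itemize}
\item $\big(\wh\mu_\tau(\theta^*)/\wh\lambda(\theta^*)\big)^{n-1}\to e^{\tau\eta\gamma}$;
\item the tilt $P$ of $\mu_\tau$ by $e^{\theta^*\cdot z}$ has mean $m^*+O(1/n)$, and its covariance matrix tends to $\Sigma+\tau\eta J$, which is positive definite by the density bounds.
\end{itemize}
The function $g=He^{\theta^*\cdot z}/\wh D(\theta^*)$ has integral $\gamma/n$ and first moments $O(1/n)$, and its matrix of second moments tends to $J$. So its Fourier transform satisfies
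\[
n\psi(\xi/\sqrt n)\to\gamma-\xi^\top J\xi/2,\qquad|n\psi(\xi/\sqrt n)|\le K'(1+|\xi|^2).
\]

Suppose that $(z_n-nm^*)/\sqrt n\to k$. Insert (\ref{fourier}) into (\ref{tele}) and replace $\xi$ by $\xi/\sqrt n$. By dominated convergence,
\begin{align*}
\frac{n\,e^{\theta^*\cdot z_n}H_n(z_n)}{\wh D(\theta^*)\wh\lambda(\theta^*)^{n-1}}
&\to\frac1{4\pi^2}\int_{\R^2}\int_0^1\Big(\gamma-\frac{\xi^\top J\xi}2\Big)
e^{\tau\eta\gamma-i\xi\cdot k-\xi^\top(\Sigma+\tau\eta J)\xi/2}\,d\tau\,d\xi\\
&=\frac{e^{\eta\gamma}\varphi_{\Sigma+\eta J}(k)-\varphi_\Sigma(k)}\eta .
\end{align*}
Here $\varphi_\Sigma$ is the centred normal density with covariance matrix $\Sigma$, and quotients by $\eta$ are read as limits when $\eta=0$. The last expression has the sign of
\begin{equation}\label{limit-sign}
\gamma-\kappa(\theta^*)+\frac12\,k^\top\frac{\Sigma^{-1}-(\Sigma+\eta J)^{-1}}\eta\,k.
\end{equation}
Whatever the sign of $\eta$, the matrix in (\ref{limit-sign}) is positive definite and $\kappa(\theta^*)>0$.

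If $\gamma<\kappa(\theta^*)$ for some maximizer, take $z_n=nm^*$. Then $H_n(z_n)<0$ for large $n$, so $M_n>M_\infty+\gamma/n$.

Now let $\gamma$ exceed $\kappa$ at every maximizer, and suppose that $H_n(z_n)<0$ for infinitely many $n$. Then $(H*\mu_\tau^{*(n-1)})(z_n)<0$ for some $\tau=\tau_n$. Let $\theta_n$ solve $\nabla\log\wh\mu_\tau(\theta_n)=z_n/n$. By Statement \ref{st-saddle}, $M_\infty-r(\theta_n)\le K'/n$. The assumptions on $r$ give $\theta_n=\theta^*+O(n^{-1/2})$ for some maximizer $\theta^*$, along a subsequence. The Hessian of $\log\wh\mu_\tau$ is bounded, so $z_n=nm^*+O(\sqrt n)$.

Along a further subsequence, $(z_n-nm^*)/\sqrt n$ converges. Since (\ref{limit-sign}) is positive, so is $H_n(z_n)$ for large $n$, a contradiction. Thus $M_n\le M_\infty+\gamma/n$ for large $n$, and (\ref{second}) follows.
\end{proof}

\end{document}
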